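# The Approximation Threshold of Flow Statistics Collection Using Destination Wildcards in SDNs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The controller of a software-defined network (SDN) can use one wildcard request to read, from one switch, the counters of all flows toward one destination. Cost-optimized flow statistics collection (CO-FSC) asks for requests that cover every flow and minimize the largest switch cost. Xu *et al.* gave an $f$-approximation, where $f$ bounds the number of switches on a route. We determine how far this can be improved for destination wildcards, on arbitrary networks and routes, when a request returning $k$ flows costs $c_1k+c_2$ with $c_1>0$ and $c_2\ge0$. Let $W$ be the weight of the heaviest destination; for $c_2=0$, this is the cost of requesting all its flows at once. We give a deterministic polynomial-time algorithm of cost at most $(f-1)\mathrm{OPT}+W$. We then prove a matching lower bound: for every fixed $f\ge2$, $\theta\in(0,1]$ and $\varepsilon>0$, approximation within $f-1+\theta-\varepsilon$ is NP-hard on instances with $W\le\theta\cdot\mathrm{OPT}$. For $f\ge3$, the proof uses the recent Unique Games Theorem. In particular, when $W$ is unrestricted, the factor $f$ is optimal even for destination wildcards and OpenFlow's own message lengths.**

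***Index Terms*— Flow statistics collection, wildcard, hardness of approximation, rounding, vertex cover.**

## I. INTRODUCTION

An SDN controller needs current traffic counts to route flows and to detect attacks. It obtains them by polling the switches, and each poll takes bandwidth and processor time from other tasks. Polling flows one by one [2] creates many requests, while polling whole tables [3] creates long replies.

Xu *et al.* [1] proposed wildcard requests as a compromise and formulated the CO-FSC problem. They proved it NP-hard and designed a rounding algorithm, R-FSC, with approximation factor $f$. Their analysis allows arbitrary request costs and any partition of the flows into wildcard classes.

Their system has more structure than this analysis uses. In their running example and their implementation, a wildcard names a destination. Moreover, the cost of a request grows linearly with the number of flows that it returns.

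This structure obstructs the obvious lower bound. Vertex cover in $f$-uniform hypergraphs is hard to approximate within $f-\varepsilon$ [4], [5]. However, all flows toward one destination pass through its egress switch, where one request covers them all. Only $f-1$ switches per route remain to encode a hyperedge, so a direct reduction gives the factor $f-1$. Therefore, *the question is how much the egress switch adds to the approximation factor.*

We show that it adds exactly the weight of the heaviest destination relative to the optimum, capped at one. Our results are the following.

1) For destination wildcards, we give an algorithm of cost at most $(f-1)\mathrm{OPT}+W$. This improves the guarantee of R-FSC whenever $W<\mathrm{OPT}$.
2) For all fixed $f\ge2$, $\theta\in(0,1]$, $c_1>0$ and $c_2\ge0$, we prove that no constant factor below $f-1+\theta$ is achievable on instances with $W\le\theta\cdot\mathrm{OPT}$, unless P = NP. The network and the routes are part of the input.
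3) As the main tool for $f\ge3$, we derive a stronger form of vertex cover hardness from the Unique Games Theorem [5]. The vertices come in known blocks. The intended covers miss a prescribed fraction of the blocks entirely, and on average they respect a nearly optimal density bound in *every* block.
4) We extend the lower bound $f-\varepsilon$ to the partial and link-cost problems of [1].

## II. PRELIMINARIES

This section fixes the model, states the lower bound, and lists the results that we cite.

### A. Network and Flow Models

The network has $n$ switches. Each destination $j$, such as a host, is attached to an *egress switch* $d_j$. A switch may serve several destinations. Every flow follows a given simple path of at most $f$ switches, ending at the egress switch of its destination. Throughout, $f\ge2$ and $g=f-1$.

Let $\Gamma_v^j$ be the set of flows toward $j$ that visit switch $v$. The request $(v,j)$ covers these flows and charges $v$ the cost
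$$c_v^j=c_1|\Gamma_v^j|+c_2,$$
where $c_1>0$ and $c_2\ge0$ are fixed rationals. The bandwidth model of [1] has $(c_1,c_2)=(96,188)$, and its delay model has $(0.19,1.21)$. Empty requests are never sent, and we assign them cost zero. We call $(d_j,j)$ the *egress request* of $j$.

The weight of the heaviest destination is
$$W=\max_j\ \max\Big\{c_{d_j}^j,\ \frac1g\sum_{v\ne d_j}c_v^j\Big\}.\tag{1}$$
If the busiest destination receives $m^*$ flows, then $c_1m^*+c_2\le W\le c_1m^*+c_2n$. Up to per-request overheads, $W$ is thus the cost of the most expensive request. The two quantities coincide when $c_2=0$, and also in the hard instances of Section V-A.

### B. CO-FSC With Destination Wildcards

A solution is a set of requests covering all flows. Its cost is the largest total charge on a switch, and OPT is the minimum cost. The linear relaxation from [1] is
$$\min\lambda\quad\text{s.t.}\quad\sum_{(v,j):\,\gamma\in\Gamma_v^j}x_v^j\ge1\ \ \forall\gamma,\qquad\sum_jc_v^jx_v^j\le\lambda\ \ \forall v,\qquad x\ge0.\tag{2}$$

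*Theorem 1:* Fix $f\ge2$ and rationals $c_1>0$, $c_2\ge0$, $\theta\in(0,1]$ and $\varepsilon>0$. Given an instance with destination wildcards and a number $\lambda$ such that $W\le\theta\lambda$, it is NP-hard to distinguish
$$\mathrm{OPT}=\lambda\qquad\text{from}\qquad\mathrm{OPT}>(f-1+\theta-\varepsilon)\lambda.$$

Sections IV and V prove the case $f\ge3$. The appendix proves the case $f=2$. We may assume that $\varepsilon\le\theta$.

### C. Cited Results

A *unique game* is a bipartite graph with an alphabet $\Sigma$ and a permutation $\pi_e$ of $\Sigma$ on each edge $e=(u,u')$. A labeling $\sigma$ satisfies $e$ if $\sigma(u')=\pi_e(\sigma(u))$. The value of the game is the largest fraction of edges satisfied by one labeling.

- **Unique Games Theorem** ([5, Theorem 1.1], conjectured in [6]). For every fixed $\zeta\in(0,1/2)$, there is a polynomial-time reduction from 3SAT to unweighted unique games over a fixed alphabet. Satisfiable formulas give value at least $1-\zeta$, and unsatisfiable formulas give value at most $\zeta$.

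- **Promise satisfiability** [7]. Fix $k\ge1$ and consider CNF formulas with $2k+1$ literals per clause. It is NP-hard to distinguish formulas having an assignment with at least $k$ true literals in every clause from unsatisfiable formulas.

For a finite set $\Lambda$, let $\mu_q$ be the law of a random subset containing each element independently with probability $q$. For $F\subseteq2^\Lambda$, let $\mathrm{Inf}_q(F)$ be the expected number of elements whose flip changes membership in $F$. We write $\widehat F(S)$ for the coefficients of the indicator of $F$ in the orthonormal $q$-biased Fourier basis.

- **Margulis–Russo formula** [9, Sec. 8.4]. If $F$ is closed under taking subsets, then $\mathrm{Inf}_q(F)=-\frac{d}{dq}\mu_q(F)$.

- **Friedgut's theorem** ([8], [9, Sec. 10.3]). For all $q_0,M,w>0$, there is an integer $J$, independent of $\Lambda$, with the following property. If $q\in[q_0,1-q_0]$ and $\mathrm{Inf}_q(F)\le M$, then $F$ differs in $\mu_q$-measure at most $w$ from a family that depends on at most $J$ elements.

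Reference [5] is a 2026 preprint accompanied by a Lean formalization. We use it only through Lemma 5.

## III. ALGORITHM FOR DESTINATION WILDCARDS

We first describe the algorithm (*Section III-A*) and then bound its cost (*Section III-B*).

### A. A Rounding-Based Algorithm

The algorithm, called D-FSC, gives each destination two plans: its egress request, or a set of requests at other switches. It chooses between them with the following lemma, a form of the rounding argument of [10], [11].

*Lemma 2:* Let $\mathbf a_j,\mathbf b_j$ be nonnegative rational vectors indexed by switches, each with coordinate sum at most $W$. Put $L(y)=\sum_j(y_j\mathbf a_j+(1-y_j)\mathbf b_j)$. Given rationals $y_j\in[0,1]$, one can find $\hat y_j\in\{0,1\}$ in polynomial time with $L_v(\hat y)\le L_v(y)+W$ for all $v$.

*Proof:* Let $P$ be the set of currently fractional indices. The other indices never change again. Any later changes increase $L_v$ by at most
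$$r_v=\sum_{j\in P}\big((1-y_j)\mathbf a_j(v)+y_j\mathbf b_j(v)\big).$$
While $P\neq\emptyset$, permanently release every switch with $r_v\le W$. Since $\sum_vr_v\le|P|W$, fewer than $|P|$ switches remain unreleased. Some nonzero direction supported on $P$ therefore keeps all their loads constant. Move along it until another variable becomes integral, and repeat. The load of a switch is unchanged before its release and increases by at most $W$ afterward. □

**Algorithm 1** D-FSC: Destination-Based FSC

1. **Step 1: Solving the Relaxation.** Compute an optimal solution $(x,\tilde\lambda)$ of (2). Put $t_j=x_{d_j}^j$.
2. **Step 2: Forming the Plans.** If $t_j\ge1/g$, send the egress request of $j$. For every other $j$, put $y_j=gt_j$ and
$$T_j=\{v\ne d_j:\ \Gamma_v^j\ne\emptyset,\ gx_v^j\ge1-t_j\}.$$
Let $\mathbf a_j$ equal $c_{d_j}^j$ at $d_j$, and let $\mathbf b_j$ equal $c_v^j/g$ at each $v\in T_j$. Their other entries are zero.
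3. **Step 3: Rounding.** Apply Lemma 2. If $\hat y_j=1$, send the egress request of $j$. Otherwise send $(v,j)$ for all $v\in T_j$.

### B. Performance Analysis

Lemma 2 applies by (1). If $t_j<1/g$, each flow toward $j$ visits at most $g$ switches besides $d_j$, and their $x$-values sum to at least $1-t_j>0$. One of these switches lies in $T_j$. Hence both plans cover all flows toward $j$.

A request sent in Step 2 costs at most $gt_jc_{d_j}^j$. For each remaining destination, charge $(1-1/g)c_v^j$ to every $v\in T_j$, whichever plan is chosen. These fixed charges, together with $L(\hat y)$, pay for Step 3.

At the fractional point $y$, destination $j$ charges $gt_jc_{d_j}^j$ to $d_j$. It charges each $v\in T_j$
$$\Big(1-\frac1g\Big)c_v^j+(1-gt_j)\frac{c_v^j}g=(1-t_j)c_v^j\le gx_v^jc_v^j.$$
The total fractional charge on a switch, including Step 2, is therefore at most $g\tilde\lambda$. Rounding adds at most $W$. We have proved:

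*Theorem 3:* For destination wildcards, D-FSC runs in polynomial time and has cost at most $(f-1)\mathrm{OPT}+W$.

Running both D-FSC and R-FSC, and applying Theorem 1, gives the threshold.

*Corollary 4:* Fix $f\ge2$, $c_1>0$, $c_2\ge0$ and a rational $\theta>0$. Unless P = NP, the best constant approximation factor achievable in polynomial time for destination wildcards with $W\le\theta\cdot\mathrm{OPT}$ is exactly
$$f-1+\min\{\theta,1\}.$$

## IV. VERTEX COVERS WITH IDLE BLOCKS

Our network will assign a block of hypergraph vertices to each switch. The usual vertex cover reduction [4] puts all vertices of a few exceptional long codes into the cover. This hardly affects a sum, but it can overload a switch. We need a bound on every block. We also need many unused blocks, whose switches will have room for egress requests.

*Lemma 5:* Fix $g\ge2$ and rationals $\eta\in(0,1/2]$, $\delta\in(0,1)$ and $\xi\in[0,1/3]$. Put $s=\lceil8g/\eta\rceil$. A 3SAT formula can be mapped in polynomial time to a hypergraph $H$ on a vertex set $[N]\times\mathbb Z_K$, with nonempty edges of size at most $g$, so that the following hold. Call each set $\{b\}\times\mathbb Z_K$ a *block*.

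1) If the formula is satisfiable, then $H$ has vertex covers $C_1,\dots,C_s$ such that every block $B$ satisfies
$$\frac1s\sum_{\tau=1}^s\frac{|C_\tau\cap B|}K\le\frac{1+\eta}{g(1-\xi)}.\tag{3}$$
Moreover, at least $(\xi-\eta)N$ blocks are *idle*, meaning disjoint from every $C_\tau$.

2) If the formula is unsatisfiable, then every vertex cover omits at most $\delta NK$ vertices.

The numbers $N$ and $K$ may be replaced by any polynomially bounded multiples.

The construction has two sets of labels. A cover normally uses the first set, which determines the idle blocks. Near a violated constraint it changes to the second set, whose errors are spread evenly over the blocks. Subdividing the constraints provides $s$ different places to make this change, so it is cheap on average.

### A. Construction

Put
$$p=\frac{1+\eta/2}g\le\frac58,\qquad r=2s+2,\qquad M=\frac{16g}{\delta\eta},\qquad w=\frac\delta{4g}.$$
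Let $J\ge1$ be given by Friedgut's theorem for $q_0=1/(2g)$, $M$ and $w$. Put
$$\kappa=\sqrt{w/2^J},\qquad Q=\frac{4J}{\kappa^2},\qquad D=\Big\lceil\frac{128(r+1)}{\delta\kappa^2}\Big\rceil.$$
None of these constants depends on an alphabet. Now apply the Unique Games Theorem with
$$\zeta<\min\Big\{\frac\eta{4gD},\ \frac\delta{8Q^2}\Big\}.\tag{4}$$

*1) Subdivision:* Form a graph $X$ by replacing each game edge $e=(u,u')$ with a path whose points are numbered $0,\dots,r$. Point $0$ is $u$ and point $r$ is $u'$. The last step carries the permutation $\pi_e$, and the other steps carry the identity. A reversed step carries the inverse permutation. Let $\nu$ be the law of a uniform point on the path of a uniform game edge.

*2) Product:* Consider tuples $z=(z_{k,i})\in X^{2D}$, with $k\in\{1,2\}$ and $i\in[D]$. Write $z'\sim z$ if the two tuples are equal or adjacent in every coordinate. Let $\Lambda=\Lambda_1\sqcup\Lambda_2$, where each $\Lambda_k$ is a copy of $\Sigma^D$.

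For $z'\sim z$, define a permutation $\phi_{z'\to z}$ of $\Lambda$. On the $i$th entry of a label in $\Lambda_k$, it applies the permutation of the step from $z'_{k,i}$ to $z_{k,i}$. If these points are equal, it leaves the entry unchanged.

The hypergraph $H^*$ has vertices $(z,A)$ with $A\subseteq\Lambda$. The set $\{(z^1,A^1),\dots,(z^g,A^g)\}$, with repetitions allowed, is an edge if some *center* $z$ satisfies
$$z^l\sim z\ \text{ for all }l,\qquad\bigcup_{l=1}^g\phi_{z^l\to z}(A^l)=\Lambda.\tag{5}$$

*3) Blocks:* Consider two independent experiments.

- Draw $z_1=(z_{1,i})_i$ from $\nu^D$, and draw $A_0\subseteq\Lambda_1$ from $\mu_\xi$.
- Draw $z_2=(z_{2,i})_i$ from $\nu^D$. Draw $A'\subseteq\Lambda$ by independently including each label of $\Lambda_1$ with probability $p/(1-\xi)<1$ and each label of $\Lambda_2$ with probability $p$.

By clearing denominators, realize the first experiment with a uniform seed $b\in[N]$ and the second with a uniform seed $a\in\mathbb Z_K$. Both $N$ and $K$ are polynomial, and any multiples of them also work.

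The vertex $(b,a)$ of $H$ is a copy of $((z_1,z_2),A'\setminus A_0)$. A set of at most $g$ vertices is an edge of $H$ when their originals form an edge of $H^*$. The original of a uniform vertex has law $\nu^{2D}\times\mu_p$. Since $g$, $r$, $D$ and $|\Lambda|$ are constants, the construction takes polynomial time.

### B. Completeness Analysis

Let $\sigma$ violate at most a $\zeta$ fraction of the game edges. On the path of $e=(u,u')$, give the points $1,\dots,s+1$ the label $\sigma(u)$. Give the other interior points the label $\pi_e^{-1}(\sigma(u'))$.

Define the *height* of point $t$ as $\min\{t,r-t\}$ if $e$ is violated, and as zero otherwise. Original game vertices have height zero, and adjacent heights differ by at most one. Every step whose ends both have height at most $s$ is satisfied.

Let $\mathrm{ht}_k(z)$ be the largest height among $z_{k,1},\dots,z_{k,D}$. Let $\sigma_k(z)\in\Lambda_k$ be the tuple of their labels. For $z'\sim z$, we have $|\mathrm{ht}_k(z')-\mathrm{ht}_k(z)|\le1$, and
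$$\mathrm{ht}_k(z'),\mathrm{ht}_k(z)\le s\quad\Longrightarrow\quad\phi_{z'\to z}(\sigma_k(z'))=\sigma_k(z).\tag{6}$$
Also, $\Pr[\mathrm{ht}_k(z)>0]\le D\zeta$ when $z_k$ has law $\nu^D$.

For $\tau\in[s]$, put all copies of $(z,A)$ into $C_\tau$ in each of these cases:

- (i) $\mathrm{ht}_1(z)\le\tau-1$ and $\sigma_1(z)\in A$;
- (ii) $\mathrm{ht}_1(z)\in\{\tau,\tau+1\}$;
- (iii) $\mathrm{ht}_1(z)\ge\tau+2$, and either $\mathrm{ht}_2(z)>0$ or $\sigma_2(z)\in A$.

Suppose that an edge with center $z$ avoids $C_\tau$. The values $\mathrm{ht}_1(z^l)$ differ by at most two and avoid $\{\tau,\tau+1\}$. Thus they are all at most $\tau-1$, or all at least $\tau+2$.

In the first case, $\mathrm{ht}_1(z)\le s$. By (5) and (6), some $A^l$ contains $\sigma_1(z^l)$, so (i) applies to that vertex. In the second case, every $\mathrm{ht}_2(z^l)$ is zero and $\mathrm{ht}_2(z)\le1$. Then some $A^l$ contains $\sigma_2(z^l)$, so (iii) applies. Both cases are contradictions, and $C_\tau$ is a cover.

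Now fix a block. This fixes $z_1$ and $A_0$, and hence $\mathrm{ht}_1(z)$ and $\sigma_1(z)$. The density of $C_\tau$ in the block is at most $p/(1-\xi)$ in the height range of (i). It is at most $p+D\zeta$ in the height range of (iii). Case (ii) occurs for at most two values of $\tau$. The average density is therefore at most
$$\frac p{1-\xi}+D\zeta+\frac2s\le\frac p{1-\xi}+\frac\eta{2g}\le\frac{1+\eta}{g(1-\xi)}.$$

Finally, a block is idle whenever $\mathrm{ht}_1(z)=0$ and $\sigma_1(z)\in A_0$. This has probability at least $(1-D\zeta)\xi\ge\xi-\eta$. Part 1) follows.

### C. Soundness Analysis

Suppose that a cover of $H$ omits more than $\delta NK$ vertices. Their originals form a set $I$ that contains no edge of $H^*$ and has $(\nu^{2D}\times\mu_p)$-measure at least $\delta$. We show that the game has value greater than $\zeta$.

*1) Enlarging the Independent Set:* For $0\le i\le D$, let $F_i(z)$ consist of all subsets of the sets $\phi_{z'\to z}(A)$ for which
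$$(z',A)\in I,\qquad z'\sim z,\qquad z'_{k,i'}=z_{k,i'}\ \text{ for all }k\text{ and all }i'>i.$$
These families are closed under taking subsets, and $F_0(z)\subseteq\dots\subseteq F_D(z)$.

By (5), no $g$ members of $F_i(z)$, with repetitions allowed, have union $\Lambda$. Assign each label independently to one of $g$ parts, uniformly at random. Each part has law $\mu_{1/g}$, and at least one part lies outside $F_i(z)$. By monotonicity,
$$\mu_q(F_i(z))\le1-1/g\qquad\text{for }q\ge1/g.\tag{7}$$

For a given $q$, put $\partial_i(z)=\mu_q(F_i(z))-\mu_q(F_{i-1}(z))$. Suppose that $z$ and $\bar z$ differ only in coordinate $(k,i)$ and are adjacent there. Any tuple $z'$ used in $F_{i-1}(\bar z)$ can also be used in $F_i(z)$. Moreover, $\phi_{z'\to z}=\phi_{\bar z\to z}\circ\phi_{z'\to\bar z}$, because the two moves affect different coordinates. Thus $\phi_{\bar z\to z}F_{i-1}(\bar z)\subseteq F_i(z)$. The same holds with $z$ and $\bar z$ exchanged, and permutations preserve $\mu_q$. Hence
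$$\mu_q\big(F_{i-1}(z)\,\triangle\,\phi_{\bar z\to z}F_{i-1}(\bar z)\big)\le\partial_i(z)+\partial_i(\bar z).\tag{8}$$

*2) Finding a Stable Family:* Independently choose a uniform $i\in[D]$, a uniform $q\in[1/g,p]$, and $z$ from $\nu^{2D}$. Remember the game edge used to draw each coordinate of $z$. Write $F=F_{i-1}(z)$.

For $k\in\{1,2\}$, move coordinate $(k,i)$ of $z$ through all $r+1$ points of its path. Let $Y_k$ be the sum of $\partial_i$ over the resulting tuples. Then
$$\mathbb E\,\mu_q(F)\ge\delta,\qquad\mathbb E\,\mathrm{Inf}_q(F)\le\frac1{p-1/g}=\frac{2g}\eta,\qquad\mathbb E\,Y_k\le\frac{r+1}D.$$
The first bound uses $q\le p$ and $F\supseteq\{A:(z,A)\in I\}$. The second integrates the Margulis–Russo formula. The third uses $\mathbb EY_k=(r+1)\mathbb E\partial_i(z)$ and $\sum_i\partial_i(z)\le1$.

The first bound gives $\Pr[\mu_q(F)\ge\delta/2]\ge\delta/2$. Markov's inequality gives $\Pr[\mathrm{Inf}_q(F)>M]\le\delta/8$ and $\Pr[Y_k>\kappa^2/8]\le\delta/16$. So, with probability at least $\delta/4$,
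$$\mu_q(F)\ge\delta/2,\qquad\mathrm{Inf}_q(F)\le M,\qquad Y_1,Y_2\le\kappa^2/8.\tag{9}$$

*3) Decoding:* Assume (9). By (7), the indicator of $F$ has variance at least $\delta/(2g)=2w$. By Friedgut's theorem and Parseval's identity, all but at most $w$ of its squared Fourier mass lies on subsets of some set of at most $J$ labels. Hence there is a nonempty $S$ with $|S|\le J$ and $|\widehat F(S)|\ge\kappa$.

For any family $G$, define its *list* as the union of all $S'$ with $|S'|\le J$ and $|\widehat G(S')|\ge\kappa/2$. By Parseval's identity, a list has at most $Q$ labels.

Choose $\omega\in S$, say $\omega\in\Lambda_k$. Move coordinate $(k,i)$ along its path to either end of its game edge $e$. By (8), the family $F_{i-1}$ at that end differs from the transported copy of $F$ in measure at most $2Y_k\le\kappa^2/4$. Their Fourier coefficients thus differ by at most $\kappa/2$. The lists at both ends therefore contain the transported copies of $\omega$. The $i$th entries of these two labels satisfy $\pi_e$.

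For one fixed $k$, the lists at the two ends contain such a pair of labels in $\Lambda_k$ with probability at least $\delta/8$. This event does not depend on the position of $z_{k,i}$ along its path. Fix $i$, $q$ and all coordinates other than $(k,i)$ so that it holds for at least a $\delta/8$ fraction of the game edges.

For each game vertex $u$, substitute $u$ in coordinate $(k,i)$ and take the list of the resulting family $F_{i-1}$. Independently choose a uniform member of this list in $\Lambda_k$, and label $u$ with its $i$th entry. If there is no such member, use any label. The expected fraction of satisfied edges is at least $\delta/(8Q^2)$, which exceeds $\zeta$ by (4). This proves part 2), and with it Lemma 5. □

## V. LOWER BOUND FOR CO-FSC

We now prove Theorem 1 for $g\ge2$. The network has many levels. On a satisfiable formula, idle switches serve their destinations by egress requests. This relieves the next level, which can then afford slightly more idle switches. The idle fraction grows to about one third. On an unsatisfiable formula, almost no switch has room for an egress request, and the top level is overloaded.

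### A. Construction

*1) Parameters:* Put
$$\eta=\frac\varepsilon{40g},\qquad h=\Big\lceil\frac1\eta\Big\rceil,\qquad\xi_\ell=\frac\ell{3h}\ \ (0\le\ell\le h),\qquad\psi=\frac\varepsilon{3g},\qquad\delta=\Big(\frac\psi2\Big)^{h+2}.$$
Apply Lemma 5 to the input formula with $\xi=\xi_\ell$ to obtain $H_\ell$ for $1\le\ell\le h$. Apply it with $\xi=0$ to obtain $H_{h+1}$. By taking multiples, assume that all these hypergraphs have the same $N$ and $K$, and that $NK\ge2f/(\theta\delta)$.

Let $\Delta\ge1$ be their largest vertex degree. Let $R$ be a constant multiple of $2s$ with $R\ge2g/\theta$. Put
$$c=c_1\Delta+c_2,\qquad U=RNKc.$$
Since $R\ge16g/\eta$, we have $c_1+c_2\le\eta U/g$. Let $\lambda$ be the least integer multiple of $c_1+c_2$ that is at least $(1+5\eta)U/g$. Then $\lambda\le(1+6\eta)U/g$.

Let $m_0$ be the largest integer with $W_0:=c_1m_0+c_2\le\theta\lambda$. Using $c_1\le\eta\lambda$ and $\varepsilon\le\theta$, we obtain
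$$(g-\varepsilon/4)\lambda\le U\le g\lambda,\qquad W_0\ge(\theta-\varepsilon/4)\lambda,\qquad NKc\le\theta\lambda/2\le W_0.\tag{10}$$
The last inequality implies $NK\Delta\le m_0$.

*2) Switches:* Take a rooted tree with leaves at level $0$ and its root at level $h+1$. Each node at levels $1,\dots,h$ has $R$ children, and the root has $3R/2$ children. This tree has constant size.

Each node contains $NK$ switches, named by $[N]\times\mathbb Z_K$, except that in a leaf all these names denote one switch. For each non-root node and each name $(b,a)$, attach one destination to the switch with that name. Give each destination its own additional *padding switch*.

*3) Flows:* Consider the destination $(b,a)$ of a node at level $\ell$. Identify vertex $(b',a')$ of $H_{\ell+1}$ with switch $(b',a'+a)$ of the parent node. Create the following flows toward this destination.

- For each edge of $H_{\ell+1}$, one flow visits the corresponding switches and then the egress switch.
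- Add flows visiting the padding switch, one parent switch and the egress switch, until every parent switch carries exactly $\Delta$ flows toward this destination.
- There are now at most $NK\Delta\le m_0$ flows. Add flows visiting only the padding and egress switches until there are $m_0$.

Every route has at most $f$ switches. Call the requests at the parent switches *transit requests*. Each costs $c$. The transit requests available at one switch have total cost $U$ at levels $1,\dots,h$, and $3U/2$ at the root.

Finally, add an isolated switch with $\lambda/(c_1+c_2)$ destinations, each receiving one flow that visits only this switch. This forces $\mathrm{OPT}\ge\lambda$.

For a destination in the tree, the egress request costs $W_0$. Its other requests together cost at most $NKc+W_0\le gW_0$. Hence $W=W_0\le\theta\lambda$. The instance has polynomial size.

### B. Completeness Analysis

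Suppose that the formula is satisfiable. Call a switch $(b,a)$ at level $\ell\in\{1,\dots,h\}$ idle if block $b$ of $H_\ell$ is idle. Leaf switches are not idle. Distribute the indices $\tau\in[s]$ evenly among the children of each node.

A destination attached to an idle switch uses its egress request. Every other destination at level $\ell$ uses the transit requests given by the cover $C_\tau$ of $H_{\ell+1}$, where $\tau$ is the index of its node. It also uses the request at its padding switch, if that request is nonempty. The isolated switch serves its own destinations at cost $\lambda$. All flows are covered.

A padding switch pays at most $W\le\lambda$, and a leaf switch pays nothing. An idle switch receives no transit request, because the cyclic shifts preserve blocks. It therefore pays $W\le\lambda$.

Consider a non-idle switch at level $\ell\in\{1,\dots,h\}$. In each child node, the fraction of values $b$ whose destinations use transit requests is the same. It is at most
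$$1-\xi_{\ell-1}+\eta\le1-\xi_\ell+2\eta\le(1+3\eta)(1-\xi_\ell).$$
Fix a child and such a value $b$. As $a$ ranges over $\mathbb Z_K$, our switch represents each vertex of its block exactly once. Averaging over the children and applying (3), its cost is at most
$$U\cdot(1+3\eta)(1-\xi_\ell)\cdot\frac{1+\eta}{g(1-\xi_\ell)}\le\frac{(1+5\eta)U}g\le\lambda.$$
Since $\xi_h=1/3$, the same count bounds the cost of a root switch by
$$\frac{3U}2\Big(\frac23+\eta\Big)\frac{1+\eta}g\le\lambda.$$
Thus $\mathrm{OPT}=\lambda$.

### C. Soundness Analysis

Suppose that the formula is unsatisfiable, but some solution costs at most $(g+\theta-\varepsilon)\lambda$. By (10) and $g\ge2$, both $U+W$ and $3U/2$ exceed this bound by at least $\varepsilon\lambda/2$. Since $3U/2\le3g\lambda/2$, each of the following switches omits at least a $\psi$ fraction of its transit requests:

- a switch at levels $1,\dots,h$ that receives its egress request;
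- every switch at the root.

Let $\rho_\ell$ be the maximum, over nodes at level $\ell$, of the fraction of the node's destinations that use their egress request. A leaf switch can afford at most $f\lambda/W\le2f/\theta\le\delta NK$ such requests. Hence $\rho_0\le\delta$.

If a destination at level $\ell$ does not use its egress request, its transit requests form a vertex cover of $H_{\ell+1}$. By Lemma 5, it omits at most a $\delta$ fraction of them. So every node at level $\ell+1$ omits at most a $\rho_\ell+\delta$ fraction of its transit requests. It follows that
$$\psi\rho_{\ell+1}\le\rho_\ell+\delta\quad(0\le\ell<h),\qquad\psi\le\rho_h+\delta.$$
Induction gives $\rho_\ell\le\delta(2/\psi)^\ell$. Therefore
$$\psi\le2\delta(2/\psi)^h=\psi^2/2,$$
which is impossible because $0<\psi<1$. This proves Theorem 1 for $f\ge3$. □

### D. Discussion

We record several extensions and the limits of the lower bound.

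- **One wildcard per egress switch.** Suppose that each switch serves at most one destination. Then $\mathrm{OPT}\le W$, so the range $\theta<1$ does not arise. For $f\ge3$, the factor $f-\varepsilon$ remains NP-hard. Take $\theta=1$, delete the isolated switch, and give every leaf destination its own egress switch. Add flows toward each leaf destination, each entering through its own new switch, until its egress request costs more than $f\lambda$. Then $\rho_0=0$ in the soundness analysis. In the satisfiable case, each new entry switch pays only $c_1+c_2\le\lambda$.

- **Shortest routes.** List the padding switches first, followed by the other switches in decreasing order of level. Let every flow visit its switches in this order. Give each link used a weight equal to the distance between its ends in the list. Then every route in Section V-A is a shortest path under positive integer weights.

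- **Link cost.** CO-FSC is the special case of the link-cost problem LCO-FSC [1] with direct control links of equal capacity. Thus the factor $f$ obtained in [1] for LCO-FSC is optimal even for destination wildcards, unless P = NP.

- **Partial collection.** The problem CO-PFSC($\beta$) [1] requires covering at least a $\beta$ fraction of the flows. It is NP-hard within $f-\varepsilon$ for every fixed rational $\beta\in(0,1]$, again with destination wildcards. Take $T=\lfloor f\lambda/(c_1+c_2)\rfloor+1$ disjoint copies of a hard instance with $\theta=1$, having $m$ flows in total. The number $T$ is polynomial. Add an isolated switch with $\lfloor m/\beta\rfloor-m$ one-flow destinations. The requirement is now to cover at least $m$ flows, and covering the copies suffices. Conversely, a solution of cost at most $f\lambda$ covers fewer than $T$ added flows, so it covers some copy completely.

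- **Scope.** The reduction has very large constants and lets flows toward one destination take different next hops. We make no claim about fixed topologies, hop-count shortest paths, or a single forwarding tree per destination.

## VI. RELATED WORKS

OpenTM [2] and CeMon [3] study per-flow and per-switch collection. Xu *et al.* [1] introduced CO-FSC, the relaxation (2), and the threshold rounding on which D-FSC builds. We know of no published improvement of their factor $f$ for fixed $f$ and destination wildcards, and of no published matching lower bound in this setting.

One related line of work is load balancing. Lenstra *et al.* [13] round a fractional schedule with an additive loss of one job, and prove hardness below $3/2$. Theorem 3 has a similar additive form, with a destination in place of a job. Its rounding step follows Beck and Fiala [10] and Karp *et al.* [11]. Blum *et al.* [16] study other min-max versions of graph vertex cover, including a 2-approximation for their sparse version.

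The other line is hypergraph vertex cover. For $k$-uniform hypergraphs, Dinur *et al.* [14] proved hardness within $k-1-\varepsilon$. Khot and Regev [4] obtained $k-\varepsilon$ from the Unique Games Conjecture, which has since been proved [5]. Karthik and Minzer [15] obtained $k-\varepsilon$ for $k\ge4$ without it. These theorems control the total size of a cover, whereas Lemma 5 controls every block. Our hyperedges are modeled on those of [4]. The use of the biased long code with the Margulis–Russo formula and Friedgut's theorem is due to Dinur and Safra [12]. The ingredients added here are the subdivided product with two label sets and the level-by-level growth of the idle fraction.

## VII. CONCLUSION

For destination wildcards with affine request costs, a solution of cost $\min\{f\cdot\mathrm{OPT},\,(f-1)\mathrm{OPT}+W\}$ can be found in polynomial time. On arbitrary networks and routes, the resulting factor is optimal for every fixed $f\ge2$ and every fixed bound on $W/\mathrm{OPT}$, unless P = NP. A better constant factor must use further structure, such as that of the topology or the routes. The threshold for fat-trees is a natural next question.

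## APPENDIX
## PROOF OF THEOREM 1 FOR $f=2$

*Proof:* Choose $k$ with $4/(k+1)<\varepsilon$, and reduce from promise satisfiability with $2k+1$ literals per clause. Put $t=\lfloor\theta(k+1)\rfloor\ge4$. Choose an integer $\Delta\ge1$ with $c:=c_1\Delta+c_2\ge(k+1)c_2$, and put $\lambda=(k+1)c$. For $1\le i\le k+1$, a request returning $i\Delta$ flows costs between $(i-1)c$ and $ic$.

Create one switch for each variable and one for each clause. For a literal with $o\ge1$ occurrences, form a chain $u_0,\dots,u_o$, where $u_0$ is its variable switch and the others are new. For $1\le i\le o$, attach a destination to $u_{i-1}$. It receives $(t-1)\Delta$ flows from $u_i$ and $\Delta$ flows from the switch of the clause containing the $i$th occurrence. All these routes have two switches.

A *local destination* receives $\Delta$ flows that visit only its egress switch, and so forces cost $c$ there. Attach $k+1-t$ local destinations to each variable switch and each new chain switch. Add an isolated switch with $k+1$ local destinations. Then $\mathrm{OPT}\ge\lambda$ and $W\le tc\le\theta\lambda$.

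Suppose that an assignment makes at least $k$ literals true in every clause. Use the egress requests along the chains of true literals. Along the chains of false literals, use both non-egress requests of each destination. A variable or chain switch receives at most one nonlocal request, of cost at most $tc$. A clause switch receives at most $k+1$ requests of cost $c$. Thus $\mathrm{OPT}=\lambda$.

Conversely, suppose that a solution costs at most $(1+\theta-\varepsilon)\lambda$. This is less than $(k+t-2)c$. No variable or chain switch receives two nonlocal requests, since it would then pay at least
$$(k+1-t)c+(t-1)c+(t-2)c=(k+t-2)c.$$
So each variable has a literal that either does not occur, or whose first destination does not use its egress request. Set this literal to false.

A destination that does not use its egress request must use both other requests. This prevents the next destination on its chain from using its egress request. By induction, every occurrence of a false literal charges $c$ to its clause switch. A clause with no true literal would pay $(2k+1)c\ge(k+t-2)c$, which is impossible. Hence the formula is satisfiable. □
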